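# Optimal bounds on the effect of quantum resources on the statistical complexity of quantum circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the Rademacher complexity of free quantum circuits grows when a resource channel may be used $k$ times. Bu, Koh, Li, Luo and Zhang bounded the growth factor by $(1+2\gamma)^k$, where $\gamma$ is the free robustness of the channel. For free sets with a polynomial-size description, we lower the base to the generalized robustness $\lambda\le 1+\gamma$, at the cost of a polynomial prefactor. For a class of theories that includes stabilizer circuits, we lower it to $\sqrt\lambda$. We prove that each of the three bases is optimal under its own hypotheses. For the $T$ gate, the base falls below $1.083$.

We also determine the worst-case complexity of $n$-qubit Clifford circuits with $k$ $T$ gates on $m$ samples: it is $\Theta(\sqrt{\min\{n(k+1),2^n,m\}/m})$ for all $n,k,m$. The worst-case growth factor is therefore $O(\sqrt{k+1})$. The same results hold for the Gaussian complexity. Finally, we obtain the minimax rate for learning with these circuits.

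## I. Introduction

A quantum circuit trained on data is useful only if it also performs well on unseen data. The gap between the two is controlled by the statistical complexity of the circuit family, for instance its Rademacher or Gaussian complexity [2]. Such quantities have been bounded in terms of circuit size, the number of trainable gates, and norms of the channels involved [3–6].

Many circuit families consist of cheap operations together with a few expensive ones, the standard example being Clifford circuits with a few $T$ gates. Resource theories make this division precise and raise the question of how much complexity the expensive operations add. Bu, Koh, Li, Luo and Zhang [1] proved that, on every sample, $k$ uses of a channel of free robustness $\gamma$ multiply the Rademacher complexity by at most $(1+2\gamma)^k$. For Clifford+$T$ circuits they obtained the factor $(1+\sqrt2)^k$ and the absolute bound $O((1+\sqrt2)^k n/\sqrt m)$.

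Known results sharpen these last two estimates. The optimal decomposition of the $T$ gate [7, 8] lowers the base to $\sqrt2$, but even joint decompositions of many $T$ gates cannot take the free robustness bound below $1.207^k$ [7]. Counting circuits in the normal form of Ref. [9] gives the absolute bound $O(\sqrt{(n^2+nk)/m})$. When only one qubit is measured, a count of acceptance probabilities by Mazumder [10, Lemma 25], building on Ref. [11], removes the $n^2$ term. In the model of Ref. [1] all qubits are measured. There are then $2^{\Omega(n^2)}$ distinct functions already at $k=0$, so counting them cannot remove this term.

In this work, we improve the general bound of Ref. [1] in two ways. On each fixed sample, we replace its base by the generalized robustness or its square root, under hypotheses that we show cannot be dropped. In the worst case over samples, we show that for stabilizer circuits the growth factor is $O(\sqrt{k+1})$ for every local resource channel, and we prove a matching lower bound for the $T$ gate.

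Several ingredients come from earlier work. Generalized robustness has been used to improve classical simulation [12] and to quantify the magic of channels [13]. Sign patterns of polynomials were applied to quantum circuits in Ref. [4]. Our structure lemma is related to the compression of non-Clifford gates onto few qubits [14, 15], to the dependence of acceptance probabilities on few parities [16], and to the counts in Refs. [10, 11]. Our worst-case lower bound uses the swap networks and borrowed qubits of Refs. [17, 18].

## II. Preliminaries

### A. Quantum-generated function classes

An $n$-qubit channel $\Phi$ defines the function

$$f_\Phi(x,y)=\langle y|\Phi(|x\rangle\langle x|)|y\rangle,\qquad z=(x,y)\in\mathbb F_2^n\times\mathbb F_2^n .$$

A set of channels $\Omega$ defines the class $\mathcal F(\Omega)=\{f_\Phi:\Phi\in\Omega\}$. We write $\Phi_U$ for conjugation by a unitary $U$, and $\mathrm{STAB}$ for the set of Clifford unitary channels. The letters $c,C$ denote positive universal constants that may change from line to line.

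### B. Statistical complexity

For a sample $S=(z_1,\dots,z_m)$ and independent uniform signs $\epsilon_i$, the Rademacher complexity of $\mathcal F(\Omega)$ is

$$\hat R_S(\Omega)=\mathbb E\sup_{\Phi\in\Omega}\frac1m\sum_{i=1}^m\epsilon_if_\Phi(z_i).$$

Its expected and worst-case versions are

$$R_D(\Omega)=\mathbb E_{S\sim D^m}\hat R_S(\Omega),\qquad \mathfrak R_m(\Omega)=\max_S\hat R_S(\Omega).$$

The Gaussian complexity uses standard normal $\epsilon_i$ and is treated in Appendix G.

### C. Statistical complexity in the quantum resource theory framework

A *free set* $\mathcal O$ is a set of $n$-qubit channels that contains the identity and is closed under composition. The circuits with at most $k$ uses of a channel $\Psi$ form the set

$$\mathcal O^{(k)}_\Psi=\{\Phi_j\Psi\Phi_{j-1}\cdots\Psi\Phi_0:\ 0\le j\le k,\ \Phi_i\in\mathcal O\}.$$

The free robustness and the generalized robustness are

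$$\gamma(\Psi)=\inf\{\gamma\ge0:\ \Psi=(1+\gamma)\Phi_1-\gamma\Phi_2\text{ for some }\Phi_1,\Phi_2\in\mathrm{Conv}(\mathcal O)\},$$

$$\lambda(\Psi)=\inf\{\lambda\ge1:\ \lambda\bar\Psi-\Psi\text{ is completely positive for some }\bar\Psi\in\mathrm{Conv}(\mathcal O)\}.$$

Clearly $\lambda(\Psi)\le1+\gamma(\Psi)$. Let $\gamma_{\max,n}$ and $\lambda_{\max,n}$ be their suprema over $n$-qubit channels. Theorem 2 of Ref. [1] states that

$$\hat R_S(\mathcal O^{(k)}_\Psi)\le\min\{1+2\gamma_{\max,n},\,(1+2\gamma(\Psi))^k\}\,\hat R_S(\mathcal O).\tag{1}$$

We use two properties of free sets.

First, $\mathcal O$ has *description length* at most $L$ if it is contained in the convex hull of $N$ families $\{\Phi_a(\theta):\theta\in\Theta_a\}\subseteq\mathcal O$, where $\Theta_a\subseteq\mathbb R^p$, the matrix entries of $\Phi_a(\theta)$ are polynomials of degree at most $\Delta$ (with $\Delta\ge1$), and

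$$\ln(2N)+p(n+\ln\Delta)\le L .$$

For a finite set we may take $L=\ln(2|\mathcal O|)$. Clifford unitaries and products of single-qubit unitaries have $L=O(n^2)$. Matchgate unitaries, being products of $O(n^2)$ two-Majorana rotations, have $L=O(n^3)$.

Second, $\mathcal O$ is *deterministically generated* if every function in $\mathcal F(\mathcal O)$ is a convex combination of $\{0,1\}$-valued functions in $\mathcal F(\mathcal O)$. Lemma 7 shows that $\mathrm{STAB}$ has this property.

## III. Results

### A. Statistical complexity bounds

We begin with general resource theories.

**Theorem 1.** *Let $\mathcal O$ be a free set of description length at most $L$. Let $\lambda(\Psi)<\infty$ and put $\lambda^*=\min\{\lambda_{\max,n},\lambda(\Psi)^k\}$. For every sample $S$,*

$$\hat R_S(\mathcal O^{(k)}_\Psi)\le C\sqrt{(k+1)L}\;\lambda^*\,\hat R_S(\mathcal O).\tag{2}$$

*If $\mathcal O$ is also deterministically generated, then*

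$$\hat R_S(\mathcal O^{(k)}_\Psi)\le C\sqrt{(k+1)L}\,\sqrt{\lambda^*}\;\hat R_S(\mathcal O).\tag{3}$$

*The same inequalities hold for $R_D$, for every distribution $D$.*

The proof is in Appendix B. For fixed $\gamma(\Psi)>0$ and $L=\mathrm{poly}(n)$, these factors are exponentially smaller than $(1+2\gamma(\Psi))^k$ once $k$ exceeds a constant multiple of $\log n$. They also apply when the free robustness is infinite.

For stabilizer circuits, the base can be lowered with no dependence on $n$.

**Theorem 2.** *Let $\Psi$ act on $q\le n$ qubits, and let $\lambda$ be its generalized robustness with respect to the $q$-qubit Clifford unitaries. For every sample $S$,*

$$\hat R_S(\mathrm{STAB}^{(k)}_\Psi)\le C\min\big\{(qk+1)\lambda^k,\ n\sqrt{k+1}\,\lambda^{k/2}\big\}\,\hat R_S(\mathrm{STAB}).$$

The proof is in Appendix C. The next result shows that the bases in (1), (2) and (3) are each optimal.

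**Theorem 3.** *Let $k\ge1$ and write $\Gamma=\hat R_S(\mathcal O^{(k)}_\Psi)/\hat R_S(\mathcal O)$.*

*(a) For all $\gamma,\delta>0$, there are $n,\mathcal O,\Psi,S$ with $\gamma(\Psi)=\gamma$ and $\Gamma\ge(1-\delta)(1+2\gamma)^k$.*

*(b) For all $\lambda>1$, there are $n,\mathcal O,\Psi,S$ with $|\mathcal O|\le2k+2$, $\lambda(\Psi)=\lambda$ and $\Gamma=\lambda^k$.*

*(c) Let $\mathcal O=\mathrm{STAB}$ on $n\ge3k$ qubits, and let $\Psi$ be the Toffoli gate with dephased controls. Then $\lambda(\Psi)=4/3$ and $1+2\gamma(\Psi)\ge2$, and some sample has $\Gamma\ge(c/k)(4/3)^{k/2}$.*

The proof is in Appendix D. Parts (a) and (b) show that neither hypothesis of Theorem 1 can be dropped. In part (c) with $n=3k$, the best factor is $(4/3)^{k/2}$ up to a polynomial in $k$, whereas $(1+2\gamma(\Psi))^k\ge2^k$.

The sample in part (c) is one that free circuits fit very poorly. When we compare worst-case complexities, the exponential growth disappears. Let $\mathrm{STAB}^{(k)}_{[q]}$ consist of all circuits made of Clifford unitaries and at most $k$ arbitrary $q$-qubit channels, each of which may be trained separately.

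**Theorem 4.** *Let $n\ge q\ge1$, $k\ge0$, $m\ge1$, and put $d=\min\{n(k+1),2^n\}$. Then*

$$c\min\{1,\sqrt{d/m}\}\le\mathfrak R_m(\mathrm{STAB}^{(k)}_T)\le\mathfrak R_m(\mathrm{STAB}^{(k)}_{[q]})\le C4^q\min\{1,\sqrt{d/m}\}.$$

*In particular, every $q$-qubit channel $\Psi$ satisfies*

$$\mathfrak R_m(\mathrm{STAB}^{(k)}_\Psi)\le C4^q\sqrt{k+1}\;\mathfrak R_m(\mathrm{STAB}).$$

The proof is in Appendix E. Thus the Clifford group has effective dimension $\Theta(n)$, although it has $2^{\Theta(n^2)}$ elements. With $k$ $T$ gates this dimension is $\Theta(n(k+1))$, until it saturates at order $2^n$.

**Example 1.** Take $\Psi=\Phi_T$ with $T=\mathrm{diag}(1,e^{i\pi/4})$. Comparing the actions on $|1\rangle\langle0|$ gives

$$\tfrac12(\mathrm{id}+\Phi_{T^2})=\cos^2(\pi/8)\,\Phi_T+\sin^2(\pi/8)\,\Phi_{ZT}.$$

Hence $\lambda\le\sec^2(\pi/8)<1.172$ and $\sqrt\lambda<1.083$. Up to constants, the bounds compare as follows.

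| | Ref. [1] | From Refs. [7–9] | This work |
|---|---|---|---|
| Factor on every sample | $(1+\sqrt2)^k$ | $2^{k/2}$ | $\min\{(k+1)1.172^k,\ n\sqrt{k+1}\,1.083^k\}$ |
| Worst-case complexity | $(1+\sqrt2)^kn/\sqrt m$ | $\sqrt{(n^2+nk)/m}$ | $\sqrt{\min\{n(k+1),2^n,m\}/m}$ (tight) |

Both new bases lie below the limit $1.207$ of the free robustness method. Appendix F shows that for $n\ge k\ge4$, some sample has a factor of at least $(c/k)(4/3)^{k/8}$, where $(4/3)^{1/8}>1.036$.

**Example 2.** For instantaneous quantum polynomial-time (IQP) Clifford circuits with $k$ added CCZ gates, Ref. [1] gives the bound $O(\sqrt{(n^2+k\log n)/m})$. Appendix F shows that the set of all IQP circuits satisfies $\hat R_S\le1/\sqrt m$ on every sample. For $n\ge3$, this order is attained already at $k=0$.

### B. Generalization error bounds

We use the loss $1-f_\Phi(z)$ of Ref. [1], and write $er_D(\Phi)$ and $er_S(\Phi)$ for its means under $D$ and on $S$. With probability at least $1-\delta$ over $S\sim D^m$, every $\Phi\in\Omega$ satisfies [2; 1, Lemma 3]

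$$er_D(\Phi)\le er_S(\Phi)+2\hat R_S(\Omega)+3\sqrt{\ln(2/\delta)/(2m)} .$$

Theorems 1, 2 and 4 can be substituted directly. For Clifford+$T$ circuits, no learning algorithm improves on the resulting rate.

**Proposition 5.** *Let $d=\min\{n(k+1),2^n\}$. Let $\hat\Phi$ range over all learning algorithms that map $m$ samples to an $n$-qubit channel. Then*

$$\inf_{\hat\Phi}\sup_D\Big[\mathbb E\,er_D(\hat\Phi)-\min_{\Phi\in\mathrm{STAB}^{(k)}_T}er_D(\Phi)\Big]=\Theta\big(\min\{1,\sqrt{d/m}\}\big).$$

The proof is in Appendix F.

## IV. Conclusion

We found the optimal exponential base for the growth of statistical complexity in three classes of resource theories. It is $1+2\gamma$ for arbitrary free sets, $\lambda$ for free sets with a short description, and $\sqrt\lambda$ for those that are also deterministically generated. For Clifford+$T$ circuits, we determined the worst-case complexity and the minimax learning rate up to universal constants.

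Optimality within a class of theories does not fix the base for each individual gate. For the $T$ gate on $n=k$ qubits, our bounds place the base for a fixed sample between $1.036$ and $1.083$, and its exact value remains open. It would also be interesting to extend Theorem 4 to matchgate circuits and to adaptive stabilizer operations.

## Appendix A: Basic properties of Rademacher complexity

For a nonempty bounded set $A\subseteq\mathbb R^m$, let $w(A)=\mathbb E\sup_{v\in A}\langle\epsilon,v\rangle$. In widths and norms, we identify a function with its vector of values on $S$. Thus $w(\mathcal F(\Omega))=m\hat R_S(\Omega)$.

**(P1)** The width is monotone, and invariant under translations and convex hulls. Also $w(aA)=|a|w(A)$ and $w(A+B)=w(A)+w(B)$ [19].

**(P2)** Massart's lemma [19]: $w(A)\le\sqrt{2\ln|A|}\,\max_{v\in A}\|v\|_2$.

**(P3)** If $v,v'\in A$, then $w(A)\ge\frac12\mathbb E|\langle\epsilon,v-v'\rangle|\ge\|v-v'\|_2/\sqrt8$, by Khinchin's inequality [20].

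**(P4)** If all vectors in $A_1,\dots,A_N$ have Euclidean norm at most $\rho$, then

$$w\Big(\bigcup_jA_j\Big)\le\max_jw(A_j)+C\rho\sqrt{\ln(2N)} .$$

Indeed, each supremum is a convex $\rho$-Lipschitz function of $\epsilon$. It therefore exceeds its mean by $u$ with probability at most $e^{-u^2/(8\rho^2)}$ [21, Theorem 6.10]. Take a union bound and integrate.

**(P5)** Vector contraction [22]: if $\psi$ is a real function of $s+1$ variables that is 1-Lipschitz for the Euclidean norm, and is applied coordinatewise, then

$$w(\{\psi(v_0,\dots,v_s):v_j\in A_j\})\le\sqrt2\sum_{j=0}^sw(A_j).$$

**(P6)** If every $f\in\mathcal G$ satisfies $\sum_y|f(x,y)|\le\delta$ for all $x$, then $w(\mathcal G)\le\delta\sqrt{2^nm}$.

To see this, let $\xi_z=\sum_{i:z_i=z}\epsilon_i$, and let $m_x$ count the samples with input $x$. Then

$$w(\mathcal G)\le\delta\sum_x\mathbb E\max_y|\xi_{(x,y)}|\le\delta\sum_x\Big(\sum_y\mathbb E\,\xi_{(x,y)}^2\Big)^{1/2}=\delta\sum_x\sqrt{m_x}\le\delta\sqrt{2^nm}.$$

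## Appendix B: Proof of Theorem 1

Define the radius $\rho(\Omega)=\sup_{\Phi\in\Omega}\|f_\Phi-f_{\mathrm{id}}\|_2$. We first show that it controls the width, uniformly in $m$.

**Lemma 6.** *If $\mathcal O$ has description length at most $L$, then*

$$w(\mathcal F(\mathcal O^{(k)}_\Psi))\le C\sqrt{(k+1)L}\,\rho(\mathcal O^{(k)}_\Psi).$$

*Proof.* Write $\rho=\rho(\mathcal O^{(k)}_\Psi)$, which we may assume is positive. By (P1), we may take all free channels from the $N$ polynomial families. There are at most $(k+1)N^{k+1}$ choices of the number $j$ of uses of $\Psi$ and of the $j+1$ families. For each choice, $f_\Phi(z)$ is a real polynomial of degree at most $(j+1)\Delta$ in $P=(j+1)p$ variables.

Let $S$ contain $s\le4^n$ distinct points, with multiplicities $m_z$. Put

$$v_\Phi(z)=\sqrt{m_z}\,\big(f_\Phi(z)-f_{\mathrm{id}}(z)\big)\in[-\rho,\rho].$$

Consider the $M=s(2s+1)\le3\cdot16^n$ polynomials $v_\Phi(z)-i\rho/s$, for integers $|i|\le s$.

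By Warren's theorem, in the form given in Ref. [23], $M\ge P\ge1$ real polynomials of degree at most $\Delta'$ in $P$ variables have at most $(8e\Delta'M/P)^P$ sign patterns in $\{-,0,+\}^M$. Here this is at most $(8e\Delta M)^P$. The latter bound is trivially valid also when $M<P$ or $P=0$. Over all choices, there are thus at most $e^{C(k+1)L}$ patterns.

Pick one circuit for each pattern. By (P2), these representatives have width at most $C\rho\sqrt{(k+1)L}$. If $\Phi'$ represents the pattern of $\Phi$, then $|v_\Phi(z)-v_{\Phi'}(z)|\le\rho/s$ at every sample point. Therefore

$$\langle\epsilon,f_\Phi-f_{\Phi'}\rangle\le\frac\rho s\sum_z\frac{|\xi_z|}{\sqrt{m_z}} .$$

The right side does not depend on $\Phi$ and has mean at most $\rho$. ∎

*Proof of Theorem 1.* Fix $\Lambda>\lambda^*$ and $\Phi\in\mathcal O^{(k)}_\Psi$. Composition with completely positive maps preserves the completely positive order. Replacing each use of $\Psi$ by a dominating free mixture therefore shows that $\lambda(\Phi)\le\lambda(\Psi)^k$. Hence $\lambda(\Phi)\le\lambda^*$, and some $\bar\Phi\in\mathrm{Conv}(\mathcal O)$ satisfies $f_\Phi\le\Lambda f_{\bar\Phi}$ pointwise.

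Let $u_\Phi=|f_\Phi-f_{\mathrm{id}}|$. Since $\Phi$ preserves the trace,

$$u_\Phi(x,y)=f_\Phi(x,y)\quad(y\ne x),\qquad u_\Phi(x,x)=\sum_{y\ne x}f_\Phi(x,y).$$

So $u_\Phi$ is a linear function of $f_\Phi$ with nonnegative coefficients, and $u_\Phi\le\Lambda u_{\bar\Phi}$. By convexity of the norm,

$$\|u_\Phi\|_2\le\Lambda\rho(\mathcal O).$$

If $\mathcal O$ is deterministically generated, then $u_{\bar\Phi}$ is a convex combination of $\{0,1\}$-valued functions $u_{\Phi'}$ with $\Phi'\in\mathcal O$. These satisfy $\|u_{\Phi'}\|_1=\|u_{\Phi'}\|_2^2\le\rho(\mathcal O)^2$. As $0\le u_\Phi\le1$, we get

$$\|u_\Phi\|_2^2\le\|u_\Phi\|_1\le\Lambda\|u_{\bar\Phi}\|_1\le\Lambda\rho(\mathcal O)^2 .$$

Letting $\Lambda\downarrow\lambda^*$ bounds $\rho(\mathcal O^{(k)}_\Psi)$ by $\lambda^*\rho(\mathcal O)$ in the first case and by $\sqrt{\lambda^*}\rho(\mathcal O)$ in the second. By (P3), $\rho(\mathcal O)\le\sqrt8\,w(\mathcal F(\mathcal O))$. Lemma 6 now gives (2) and (3). Averaging over $S$ gives the statements for $R_D$. ∎

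## Appendix C: Proof of Theorem 2

For an affine bijection $\pi$ of $\mathbb F_2^n$, let $I_\pi(x,y)=\mathbf 1[y=\pi(x)]$, and let $\mathcal A$ be the set of these functions. Circuits of NOT and CNOT gates show that $\mathcal A\subseteq\mathcal F(\mathrm{STAB})$.

**Lemma 7.** $\mathcal F(\mathrm{STAB})\subseteq\mathrm{Conv}(\mathcal A)$.

*Proof.* Let $U$ be a Clifford unitary. Let $Bx$ be the $X$-part of $UX^xU^\dagger$, and let $W$ be the space of $X$-parts of the operators $UZ^aU^\dagger$. Measuring $U|0\rangle$ gives the uniform distribution on a coset $y_0+W$. Measuring $U|x\rangle$ therefore gives the uniform distribution on $y_0+Bx+W$.

Conjugation by $U$ is onto the Pauli group, so $x\mapsto Bx+W$ is onto $\mathbb F_2^n/W$. Its kernel $K$ has dimension $\dim W$. Define a linear map $B'$ that equals $B$ on a complement of $K$ and maps $K$ isomorphically onto $W$. Then $B'$ is invertible and $B'x\equiv Bx\pmod W$. Hence $f_{\Phi_U}$ is the average of $I_\pi$ over the maps $\pi(x)=B'x+y_0+v$ with $v\in W$. ∎

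Since $\ln|\mathrm{STAB}|=O(n^2)$, the second bound of Theorem 2 follows from (3). The first bound needs two more lemmas.

After padding with identities, a circuit has the form

$$\Phi=\Phi_{U_k}\Psi_k\Phi_{U_{k-1}}\cdots\Psi_1\Phi_{U_0},$$

where the $U_j$ are Clifford unitaries and the $\Psi_j$ act on the first $q$ qubits. We call $(U_0,\dots,U_k)$ its *skeleton*.

**Lemma 8.** *Let $t=2qk$. Each skeleton can be assigned an integer $0\le\nu\le n$, a nonempty affine subspace $V\subseteq\mathbb F_2^{2n}$, a linear map $\ell:\mathbb F_2^{2n}\to\mathbb F_2^s$ with $s\le2t$, and a type $\tau$, such that for all channels $\Psi_1,\dots,\Psi_k$,*

$$f_\Phi(z)=2^{-\nu}\,\mathbf 1_V(z)\,g(\ell(z)).$$

*Here $g:\mathbb F_2^s\to\mathbb R$ depends only on $\tau$ and $\Psi_1,\dots,\Psi_k$. There are at most $e^{Ct\min\{t,n\}}$ types.*

*Proof.* Let $G_j=U_{j-1}\cdots U_0$ and $U=U_k\cdots U_0$. Then $\Phi=\Phi_U\Xi$, where $\Xi$ is the composition of the channels $\Phi_{G_j}^{-1}\Psi_j\Phi_{G_j}$. List the Hermitian Pauli operators $G_j^\dagger X_iG_j$ and $G_j^\dagger Z_iG_j$, for $1\le i\le q$ and $1\le j\le k$, as $P_1,\dots,P_t$. The Kraus operators of $\Xi$ are linear combinations of words in the $P_i$, with coefficients that depend only on $\Psi_1,\dots,\Psi_k$.

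Put $Q_b=U^\dagger Z^bU$. Expanding both basis projectors in Pauli $Z$ operators gives

$$f_\Phi(z)=2^{-n}\sum_{e\in\mathbb F_2^{2n}}(-1)^{e\cdot z}\kappa(e),\qquad\kappa(a,b)=2^{-n}\,\mathrm{Tr}[Q_b\,\Xi(Z^a)]\in\mathbb R .$$

Let $\mathcal P$ be the group generated by the $P_i$ modulo phases, a binary vector space of dimension at most $t$. By orthogonality of Pauli operators, $\kappa$ vanishes outside the subspace

$$E=\{(a,b):Q_bZ^a\in\mathcal P\text{ modulo phases}\}.$$

Consider the linear map $E\to\mathcal P\times\mathbb F_2^t$ that records $Q_bZ^a$ and the commutation signs of $Z^a$ with the $P_i$. Its kernel $E_0$ has codimension $s\le2t$ in $E$.

For $e_0=(a,b)\in E_0$ we have $Q_b=\sigma(e_0)Z^a$, where $\sigma:E_0\to\{\pm1\}$ is a character. Since $b$ determines $a$, we have $|E_0|=2^{n-\nu}$ with $0\le\nu\le n$. Moreover, this $Z^a$ commutes with every Kraus operator of $\Xi$. It follows that

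$$\kappa(e+e_0)=\sigma(e_0)\kappa(e)\qquad\text{for all }e.$$

Choose a basis $e_j=(a_j,b_j)$, $1\le j\le s$, of a complement of $E_0$ in $E$. The Fourier sum then factors as claimed, with $\ell(z)=(e_j\cdot z)_j$ and

$$\mathbf 1_V(z)=\frac1{|E_0|}\sum_{e\in E_0}\sigma(e)(-1)^{e\cdot z},\qquad g(v)=\sum_{u\in\mathbb F_2^s}(-1)^{u\cdot v}\,\kappa\Big(\sum_ju_je_j\Big).\tag{4}$$

Define the type to consist of $s$ and the normalized traces of all words in the $r=t+2s\le5t$ Hermitian Pauli operators $P_i$, $Q_{b_j}$, $Z^{a_j}$. The type and the channels determine $g$.

It remains to count types. For $t=0$ there is one. For $t\ge1$, listing the $r$ operators gives the bound $(2t+1)(2\cdot4^n)^{5t}\le e^{Ctn}$.

Alternatively, record their commutation signs. These reduce any word to a signed ordered product indexed by $u\in\mathbb F_2^r$. Such a product has trace zero unless it is a multiple of the identity. The indices $u$ for which it is such a multiple form a subspace. A basis of this subspace, with the phases in $\{\pm1,\pm i\}$ of the corresponding products, determines all the other phases by multiplication and reordering. These data take $O(r^2)$ bits, so there are at most $e^{Ct^2}$ types. ∎

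Fix $S$. Put $R=w(\mathcal A)=m\hat R_S(\mathrm{STAB})$ and $M=\max_\pi\|I_\pi\|_2^2$. The $2^n$ maps $\pi+v$, for $v\in\mathbb F_2^n$, have disjoint graphs that cover all pairs $(x,y)$. Averaging over them, and applying (P3) to two of them, gives

$$m\le2^nM,\qquad\sqrt M\le\sqrt8\,R.\tag{5}$$

**Lemma 9.** *Let $\mathcal A'$ be the set of products $I_\pi\chi$, where $\chi$ is a linear form on $\mathbb F_2^{2n}$ regarded as $\{0,1\}$-valued. Then $w(\mathcal A')\le CR$.*

*Proof.* The function $\phi(x)=\chi(x,\pi(x))$ is affine. If it is constant, then $I_\pi\chi\in\{0,I_\pi\}$. Otherwise, $H=\{x:\phi(x)=0\}$ and $\pi(H)$ are affine hyperplanes. For $v$ in the direction space of $\pi(H)$, set

$$\pi_v(x)=\pi(x)+(1+\phi(x))v .$$

This affine map equals $\pi$ off $H$ and maps $H$ onto $\pi(H)$, so it is a bijection. Averaging over $v$ gives

$$\mathbb E_vI_{\pi_v}=I_\pi\chi+2^{1-n}\mathbf 1_{H\times\pi(H)} .$$

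Hence $\mathcal A'\subseteq\{0\}\cup(\mathrm{Conv}(\mathcal A)-\mathcal E)$, where $\mathcal E$ consists of $0$ and the functions $2^{1-n}\mathbf 1_{H\times H'}$ for affine hyperplanes $H,H'$. Since $|\mathcal E|\le4^{n+1}$, (P2) and (5) give

$$w(\mathcal E)\le C2^{-n}\sqrt{mn}\le C\sqrt M .$$

By (P1), (P4) and (5), $w(\mathcal A')\le R+C\sqrt M\le CR$. ∎

*Proof of the first bound in Theorem 2.* Choose a mixture $\bar\Psi$ of $q$-qubit Clifford channels such that $\lambda\bar\Psi-\Psi$ is completely positive. The infimum defining $\lambda$ is attained by compactness. Given a circuit $\Phi$ with all $\Psi_j\in\{\mathrm{id},\Psi\}$, form $\bar\Phi$ by replacing each $\Psi$ with $\bar\Psi$. Then $f_\Phi\le\lambda^kf_{\bar\Phi}$, and $f_{\bar\Phi}\in\mathrm{Conv}(\mathcal A)$ by Lemma 7.

The two circuits have the same skeleton. Lemma 8 therefore represents them with the same $\nu,V,\ell$, and with functions $g$ and $\bar g$. Let $h$ be $g/(\lambda^k\bar g)$ truncated to $[0,1]$, with $h=0$ where $\bar g=0$. Then

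$$f_\Phi=\lambda^kf_{\bar\Phi}\cdot(h\circ\ell).$$

Indeed, no truncation occurs where $f_{\bar\Phi}>0$, and both sides vanish elsewhere. The function $h$ depends only on the type and on which slots hold $\Psi$, so there are at most $2^ke^{Ct^2}$ possibilities for it. Thus

$$\mathcal F(\mathrm{STAB}^{(k)}_\Psi)\subseteq\lambda^k\,\mathrm{Conv}\Big(\bigcup_h\mathcal B_h\Big),\qquad\mathcal B_h=\{I_\pi\cdot(h\circ\ell):\pi,\ell\text{ arbitrary}\}.$$

The function $\psi(u_0,\dots,u_s)=u_0h(u_1,\dots,u_s)$ maps $\{0,1\}^{s+1}$ into $[0,1]$. It is therefore 1-Lipschitz, and it has a 1-Lipschitz extension to $\mathbb R^{s+1}$. Also,

$$I_\pi\cdot(h\circ\ell)=\psi(I_\pi,I_\pi\ell_1,\dots,I_\pi\ell_s).$$

By (P5) and Lemma 9, $w(\mathcal B_h)\le C(t+1)R$. All vectors in $\mathcal B_h$ have norm at most $\sqrt M$, so (P4) and (5) give $w(\bigcup_h\mathcal B_h)\le C(t+1)R$. Since $t=2qk$, the bound follows from (P1). ∎

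## Appendix D: Proof of Theorem 3

*Proof of (a).* Put $\eta=1/(1+2\gamma)$. We use three registers: a clock modulo a power of two $K>k$, an address $u\in\mathbb F_2^s$, and one bit.

For $j\ge0$ and $\beta:\mathbb F_2^s\to[-1,1]$, let $\Phi_{j,\beta}$ measure all qubits, advance the clock by $j$, and flip the bit with probability $(1-\beta(u))/2$. Then $\Phi_{j,\beta}\Phi_{j',\beta'}=\Phi_{j+j',\beta\beta'}$, so

$$\mathcal O=\{\mathrm{id}\}\cup\{\Phi_{j,\beta}:j\ge0,\ |\beta|\le\eta^j\}$$

is a free set. Let

$$\Psi=\Phi_{1,1}=(1+\gamma)\Phi_{1,\eta}-\gamma\Phi_{1,-\eta}.$$

The linear functional $f_\Phi((0,0,0),(1,0,0))-f_\Phi((0,0,0),(1,0,1))$ equals $1$ at $\Psi$ and has modulus at most $\eta$ on $\mathcal O$. Hence $1\le(1+2\gamma(\Psi))\eta$, and so $\gamma(\Psi)=\gamma$.

Take the $m=2^s$ samples $((0,u,0),(k,u,0))$. Every free vector is either $0$ or of the form $(1+\beta)/2$ with $|\beta|\le\eta^k$. Thus

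$$0<\hat R_S(\mathcal O)\le\tfrac12(\eta^k+m^{-1/2}).$$

The circuits $\Psi^k\Phi_{0,\beta}$ realize all of $\{0,1\}^m$, so $\hat R_S(\mathcal O^{(k)}_\Psi)=1/2$. Taking $s$ large proves the claim. ∎

*Proof of (b).* Let $2^n$ be the least power of two that is at least $k+2$, and label the basis states $0,\dots,K$ with $K=2^n-1$. Let $\Psi$ measure and map $i$ to $\min\{i+1,K\}$. Let $\Sigma$ replace its input by $|K\rangle$.

Put $\Phi=\lambda^{-1}\Psi+(1-\lambda^{-1})\Sigma$. Then $\Phi^j=\lambda^{-j}\Psi^j+(1-\lambda^{-j})\Sigma$, which equals $\Sigma$ for $j\ge K$. So $\mathcal O=\{\Phi^j:j\ge0\}$ is a free set of size at most $2^n\le2k+2$.

For $i<K$ we have $f_{\Phi^j}(0,i)=\lambda^{-j}\mathbf 1[i=j]$. The case $i=1$ gives $\lambda(\Psi)\ge\lambda$, and the definition of $\Phi$ gives equality. On the single sample $(0,k)$, the two complexities are $\lambda^{-k}/2$ and $1/2$. ∎

*Proof of (c).* The channel $\Psi$ dephases two bits $a,b$ and adds $ab$ to a third. Dephasing is a mixture of Pauli channels. For $u,v\in\mathbb F_2$, the function $ab+(a+u)(b+v)$ is affine, and on each input it equals $ab$ for three of the four pairs $(u,v)$. Dephasing and then adding a random one of these functions gives the free mixture $\frac34\Psi+\frac14\Phi_{X_3}\Psi$. Hence $\lambda(\Psi)\le4/3$.

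On input $(a,b,0,\dots,0)$ with uniform $a,b$, consider the probability that the third output bit is $ab$. It is $1$ for $\Psi$. By Lemma 7, it lies in $[\frac14,\frac34]$ for free mixtures. Therefore $\lambda(\Psi)\ge4/3$ and $\gamma(\Psi)\ge1/2$.

Now take the $m=4^k$ samples

$$x=(a,b,0^k,0^{n-3k}),\qquad y=(a,b,a\circ b,0^{n-3k}),\qquad a,b\in\mathbb F_2^k,$$

where $\circ$ is the coordinatewise product. The class $\mathcal F(\mathrm{STAB}^{(k)}_\Psi)$ contains the all-ones vector, from $k$ parallel uses of $\Psi$, and the zero vector, from a NOT on the first qubit. By (P3), its width is at least $2^k/\sqrt8$.

Let $Y$ be the set of pairs $(a,b)$ whose samples lie on the graph of a given affine bijection. On $Y$ we have $a_ib_i=\phi_i(a,b)$ for affine functions $\phi_i$. Any multilinear monomial containing $a_ib_i$ thus agrees on $Y$ with a polynomial of lower degree. By induction on the degree, the $3^k$ multilinear monomials containing no product $a_ib_i$ span all functions $Y\to\mathbb F_2$. Hence $|Y|\le3^k$.

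Moreover, $Y$ is cut out by affine equations in $(a,b,a\circ b)\in\mathbb F_2^{3k}$, so there are at most $2^{3k(3k+1)}$ such sets. Lemma 7 and (P2) give $w(\mathcal F(\mathrm{STAB}))\le Ck\,3^{k/2}$. This width is positive by (5), and dividing the two estimates proves the claim. ∎

## Appendix E: Proof of Theorem 4

### 1. Upper bound

The bound $1$ is trivial, and (P6) gives the bound $\sqrt{2^n/m}$. We may therefore assume $n(k+1)\le2^n$.

The $q$-qubit channels lie in the diamond-norm unit ball of a real vector space of dimension $16^q$. By the volume argument, they have a $2^{-n}/(k+1)$-net $\mathcal N$ consisting of channels, with $|\mathcal N|\le(3\cdot4^n)^{16^q}$. Rounding every $\Psi_j$ to $\mathcal N$ changes each distribution $f_\Phi(x,\cdot)$ by at most $2^{-n}$ in $\ell_1$ norm. By (P6), these changes contribute at most $\sqrt m$ to the width.

For a rounded circuit, Lemma 8 gives $f_\Phi=\mathbf 1_Vh$, where $h$ is $2^{-\nu}g\circ\ell$ truncated to $[0,1]$. Counting the choices of $\nu$, $\tau$, $\ell$ and the channels, the number of functions $h$ is at most

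$$(n+1)\,e^{Ctn}\,4^{2nt}\,|\mathcal N|^k\le\exp\big(C16^qn(k+1)\big).$$

The subspaces $V$ need not be counted. By (4), $f_\Phi$ is a convex combination of the functions $\pm(-1)^{e\cdot z}h(z)$. There are only $2\cdot4^n$ of these for each $h$, and each has norm at most $\sqrt m$. By (P1) and (P2), the width is at most $C4^q\sqrt{mn(k+1)}$. ∎

### 2. Lower bound

**Lemma 10.** *For all $n\ge1$ and $j\ge0$, there is a set $\mathcal X\subseteq\mathbb F_2^{n-1}$ with $|\mathcal X|\ge c\min\{n(j+1),2^n\}$ and the following property. For every $\beta:\mathcal X\to\mathbb F_2$, some $n$-bit circuit of NOT gates, CNOT gates and at most $j$ Toffoli gates maps $(x,0)$ to $(x,\beta(x))$ for all $x\in\mathcal X$.*

*Proof.* For $n<64$ a single point suffices. Otherwise, let $r$ be the power of two in $(n/8,n/4]$. Call the last bit the target.

Suppose a register has $r'$ bits, with $r'$ a power of two, and an index $i$ is stored in $\log_2r'$ other bits. A binary tree of $r'-1$ controlled swaps moves bit $i$ of the register to its first position. Each controlled swap uses one Toffoli gate. Conjugating a CNOT by this network, we can *read* (add bit $i$ to an outside bit) or *write* (add an outside bit to bit $i$). Either operation uses $2(r'-1)$ Toffoli gates and changes nothing else.

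*Case $j<19n$.* Let $r'$ be the largest power of two not exceeding $\min\{r,j/2+1\}$. Use a register $\alpha$ of $r$ bits, a register $\alpha'$ of $r'$ bits, and an index $i'$ into $\alpha'$. Let $\mathcal X$ consist of the strings in which $\alpha$ is a standard basis vector $\mathbf e_i$, the index $i'$ is arbitrary, and all other bits are zero. Then $|\mathcal X|=rr'\ge cn(j+1)$.

View $\beta$ as an $r'\times r$ matrix $B$. Add $B\alpha$ to $\alpha'$ using CNOT gates, read $\alpha'_{i'}$ into the target, and add $B\alpha$ to $\alpha'$ again. This computes $B_{i'i}$ with $2(r'-1)\le j$ Toffoli gates and restores all other bits.

*Case $j\ge19n$.* Use a flag bit $\phi$, two indices $i,i'$ of $\log_2r$ bits each, and an address $u$ in the remaining $n-2-2\log_2r\ge2r$ bits. Choose a set $\mathcal U$ of

$$\min\{\lfloor j/(19n)\rfloor,\ 2^{n-2}/r^2\}$$

addresses. Let $\mathcal X$ consist of the strings with $\phi=0$, $u\in\mathcal U$ and arbitrary $i,i'$. Then $|\mathcal X|=r^2|\mathcal U|\ge c\min\{n(j+1),2^n\}$.

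Borrow two disjoint $r$-bit parts $\alpha,\alpha'$ of the address, whose contents are arbitrary. For an $r\times r$ matrix $B$, define the operations

$$\mathsf W:\ \alpha\mapsto\alpha+\phi\,\mathbf e_i,\qquad\mathsf L:\ \alpha'\mapsto\alpha'+B\alpha,\qquad\mathsf R:\ \text{add }\alpha'_{i'}\text{ to the target}.$$

The sequence $\mathsf G=(\mathsf L,\mathsf W,\mathsf L,\mathsf W)$ restores $\alpha$ and adds $\phi B\mathbf e_i$ to $\alpha'$. The sequence $(\mathsf R,\mathsf G,\mathsf R,\mathsf G)$ therefore restores both registers and adds $\phi B_{i'i}$ to the target. It contains four writes and two reads, so it uses $12(r-1)\le3n$ Toffoli gates.

For each $u_0\in\mathcal U$, add $\mathbf 1[u=u_0]$ to the flag, run this sequence with $B_{i'i}=\beta(u_0,i,i')$, and uncompute the flag. A NOT with $p\ge5$ controls takes at most $8p$ Toffoli gates, given one borrowed bit in an arbitrary state [18, Corollary 7.4]. We borrow an index bit. Each address thus costs at most $16n+3n=19n$ Toffoli gates, and the total is at most $j$. ∎

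Up to phases, a Toffoli gate needs only four $T$ gates, by the construction of Margolus [18]. Let $A=e^{-i\pi Y/8}$, which is Clifford conjugate to $T$ up to a phase. With controls $a,b$, apply

$$A^\dagger X^bA^\dagger X^aAX^bA\tag{6}$$

to the target. This operator is $I$ if $a=0$, is $Z$ if $(a,b)=(1,0)$, and is $X$ if $a=b=1$. Substituting it for the Toffoli gates of a reversible circuit does not change $f_\Phi$.

Apply Lemma 10 with $j=\lfloor k/4\rfloor$, so that $|\mathcal X|\ge cd$. The class $\mathcal F(\mathrm{STAB}^{(k)}_T)$ then realizes every $\{0,1\}$-pattern on the points $((x,0),(x,1))$ with $x\in\mathcal X$. Choose $d'=\min\{|\mathcal X|,m\}$ of these points, and form $S$ by repeating each at least $\lfloor m/d'\rfloor$ times. By (P3),

$$m\hat R_S(\mathrm{STAB}^{(k)}_T)\ge\sum_z\mathbb E\max\{\xi_z,0\}\ge d'\sqrt{\lfloor m/d'\rfloor/8}\ge\tfrac14\sqrt{d'm}.$$

This proves the lower bound. The last assertion of Theorem 4 follows by comparing the upper bound with the lower bound at $k=0$. ∎

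## Appendix F: Proofs of Examples 1 and 2 and Proposition 5

### 1. Example 1

Use the sample of Theorem 3(c) with $\lfloor k/4\rfloor$ in place of $k$. By (6), $k$ $T$ gates suffice to realize the all-ones vector. The rest of that proof is unchanged and gives $\Gamma\ge(c/k)(4/3)^{k/8}$. ∎

### 2. Example 2

An IQP unitary is $H^{\otimes n}UH^{\otimes n}$ with $U$ diagonal, so it commutes with every $X^x$. Hence $f_\Phi(x,y)=p(x+y)$ for a probability distribution $p$. With $\zeta_v=\sum_{i:x_i+y_i=v}\epsilon_i$, we get

$$m\hat R_S\le\mathbb E\max_v|\zeta_v|\le\Big(\sum_v\mathbb E\,\zeta_v^2\Big)^{1/2}=\sqrt m .$$

Conversely, $U=CZ_{12}$ gives $f_\Phi(0,0)=1/4$, while $U=CZ_{12}Z_3$ gives $f_\Phi(0,0)=0$. On $m$ copies of the point $(0,0)$, (P3) gives $\hat R_S\ge1/(4\sqrt{8m})$. ∎

### 3. Proposition 5

By symmetrization, empirical risk minimization has expected excess error at most $2\mathfrak R_m(\mathrm{STAB}^{(k)}_T)$ [19]. Theorem 4 then gives the upper bound.

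For the lower bound we use Assouad's method. Take $d'=\min\{|\mathcal X|,m\}$ points of the set $\mathcal X$ from Appendix E, and put $\eta=\frac13\sqrt{d'/m}$. For a labeling $\beta$ of these points, let $D_\beta$ output $((x,0),(x,b))$, where $x$ is uniform and $b=\beta(x)$ with probability $(1+\eta)/2$. By Lemma 10 and (6), some circuit in $\mathrm{STAB}^{(k)}_T$ has error $(1-\eta)/2$.

For any channel $\Phi$, put $p_b(x)=f_\Phi((x,0),(x,b))$. Since $p_0+p_1\le1$,

$$er_{D_\beta}(\Phi)\ge\frac12-\frac\eta2\,\mathbb E_x\big[(-1)^{\beta(x)}(p_0(x)-p_1(x))\big].$$

If two labelings differ at one point, their $m$-sample distributions have relative entropy

$$\frac m{d'}\,\eta\ln\frac{1+\eta}{1-\eta}\le\frac{3m\eta^2}{d'}=\frac13 .$$

By Pinsker's inequality, their total variation distance is below $1/2$.

Now let $\Phi$ be the learner's output and let $\beta$ be uniform. For each $x$, pair the labelings that differ only at $x$. Since $|p_0(x)-p_1(x)|\le1$, the mean of $(-1)^{\beta(x)}(p_0(x)-p_1(x))$ is at most $1/2$. Some $\beta$ therefore gives expected excess error at least $\eta/4\ge c\min\{1,\sqrt{d/m}\}$. ∎

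## Appendix G: Results about the Gaussian complexity

**Theorem 11.** *Theorems 1–4 and Examples 1 and 2 also hold for the Gaussian complexity.*

*Proof.* Properties (P1), (P2) and (P6) have the same proofs for standard normal $\epsilon_i$. Property (P3) holds because $\mathbb E|\langle\epsilon,v\rangle|=\sqrt{2/\pi}\,\|v\|_2$. Property (P4) follows from Gaussian concentration for Lipschitz functions, and (P5) follows from the Sudakov–Fernique inequality.

Apart from these properties, the proofs use only second moments of sums of the $\epsilon_i$ and the explicit estimates in Theorem 3(a) and (b). In those estimates both complexities acquire the factor $\sqrt{2/\pi}$, which cancels in the ratio. ∎
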